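# Weighted Ranking Achieves Ratio 0.5857 for Node-Weighted Oblivious Matching on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the weighted Ranking algorithm with the linear adjustment function $\varphi(t)=1-t$ has performance ratio at least $41/70>0.5857$ for the oblivious matching problem on general graphs with arbitrary non-negative node weights. The best published ratio for this problem is $0.501512$ (Chan, Chen and Wu 2018). We also show that, with this adjustment function, the ratio is at most $2-\sqrt2<0.5858$, even on bipartite graphs. Hence the analysis is tight to within $10^{-4}$.

The proof is a charging argument. Its main step conditions on the output matching and resamples the ranks of the unmatched nodes, so that the compensation owed to these nodes largely cancels in expectation. No step is computer-assisted.

**Key words:** weighted matching, oblivious algorithms, ranking, gain sharing

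## 1 INTRODUCTION

We study weighted Ranking for the node-weighted Oblivious Matching Problem on graphs that need not be bipartite. The problem models markets in which compatibility is learned only by testing a pair, and a successful test is binding.

**Oblivious Matching Problem.** An adversary fixes a simple graph $G=(V,E)$ with node weights $w_u\ge0$. The algorithm sees $V$ and the weights, but not $E$, and outputs an ordering of all pairs of nodes. The pairs are probed in this order. A pair joins the matching if it is an edge and both of its nodes are still unmatched. The *performance ratio* is the infimum, over all inputs, of the expected weight of the matched nodes divided by the largest weight of the nodes covered by a matching of $G$.

**Weighted Ranking Algorithm.** Fix a non-increasing *adjustment function* $\varphi$. Each node $u$ independently draws a uniform rank $\sigma(u)\in[0,1]$. The nodes are sorted by decreasing *adjusted weight* $\varphi(\sigma(u))\,w_u$, with ties broken by a fixed order. Pairs are probed in the induced lexicographic order.

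### 1.1 Background of the Problem

**Uniform Weight.** Aronson et al. (1995) gave the first ratio above $0.5$ on general graphs. For Ranking, which goes back to Karp et al. (1990), the successive bounds are $0.523$ (Chan et al. 2014), $0.526$ (Chan et al. 2018), $0.5469$ (Derakhshan et al. 2026) and $0.560$ (Derakhshan and Yu 2026).

**General Weights.** On bipartite graphs, weighted Ranking with $\varphi(t)=1-e^{t-1}$ has ratio $1-1/e$ (Aggarwal et al. 2011; Devanur et al. 2013). Other algorithms reach $0.659$ (Huang et al. 2025) and $0.698$ (Peng and Tang 2026) on bipartite graphs, even with edge weights.

On general graphs, the guarantees have stayed close to $0.5$. The work closest to ours is that of Chan et al. (2018), who proved ratio $0.501512$ for weighted Ranking with $\varphi(t)=1-\frac{e^{17t}-1}{e^{17}-1}$. Tang et al. (2020) obtained $0.5014$ for edge weights.

### 1.2 Our Contribution and Results

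We start from the gain-sharing analysis of Devanur et al. (2013). A matched node hands its adjusted weight to its partner and keeps the rest of its weight. Each node must then recover its *marginal value*, the adjusted weight it needs in order to be matched. On bipartite graphs, what its optimal partner receives is enough for this. There are two obstacles in general.

- *What goes wrong on odd cycles?* The presence of a node $u$ can leave its own optimal partner $v$ unmatched. The pair then has two marginal values to recover from a single receipt.
- *Why not simply compensate $v$?* Compensation was introduced by Huang et al. (2020) and developed by Tang et al. (2020) and Derakhshan and Yu (2026). With node weights, however, the bipartite analysis can be tight for the paying node, which then has nothing to spare.

**Resampling the Unmatched Nodes.** We charge the node $b$ that $v$ would be matched to in the absence of $u$. The difficult case is that the optimal partner of $b$ is also unmatched. Then $b$ has several unmatched neighbors, and $v$ needs compensation only when it is the best of them. When another one is the best, $u$ is *perpetual* in the sense of Chan et al. (2018): it is matched at every rank. A perpetual node has a surplus, and we make it pay a fee to $b$.

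Given the output matching, the unmatched nodes have independent uniform adjusted weights. This lets us set the fees against the compensation. Derakhshan et al. (2026) also vary the ranks of nodes outside an optimal pair, in order to constrain the distribution of their profiles.

**Chains.** The node $b$ may need its receipt for its own marginal value. In that case, removing $b$ also causes $v$ to be matched. We pass the charge along a chain of neighbors of $v$, which ends at a perpetual node or in a triangle.

**Theorem 1.1 (Weighted Ranking on General Graphs).** *With $\varphi(t)=1-t$, weighted Ranking has performance ratio at least $41/70=0.585714\ldots$ on general graphs with non-negative node weights.*

For comparison, this is also above the $0.560$ that Derakhshan and Yu (2026) prove for uniform weights.

**Theorem 1.2 (Limit of the Linear Adjustment Function).** *With $\varphi(t)=1-t$, weighted Ranking has performance ratio at most $2-\sqrt2=0.585786\ldots$, even on node-weighted bipartite graphs.*

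Thus odd cycles lower the worst-case ratio of this algorithm by less than $10^{-4}$. Theorem 1.2 concerns only the linear function, and we leave open how much better other adjustment functions can do. We do not treat edge weights.

## 2 PRELIMINARIES

Fix a maximum weight matching OPT. We write $u\in\mathrm{OPT}$ if it covers $u$, and $u^*$ for the partner of $u$ in OPT.

We may assume that all weights are positive. Indeed, give the nodes of weight zero the weights $\varepsilon,\varepsilon^2,\dots$ in the tie-breaking order. As $\varepsilon\to0$, the distribution of the probing order and the weights of all matchings converge to the original ones.

Scaling $\varphi$ does not change the algorithm, so we take the adjusted weight of $u$ to be
$$q_u:=(1-\sigma(u))\,W_u,\qquad\text{where } W_u:=\tfrac7{10}w_u .$$
The $q_u$ are independent, and $q_u$ is uniform on $(0,W_u)$. We ignore the null event that two of them coincide. A node is *better* than another if its adjusted weight is larger. We write $\mathbb E_u$ for expectation over $q_u$ with all other adjusted weights fixed.

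Let $M$ be the output matching, and let $M(z)$ be the partner of a matched node $z$. Put $p(z):=q_{M(z)}$, with $p(z):=0$ if $z$ is unmatched, and
$$d(z):=\min\{q_z,\,p(z)\}.$$
Let $M_u$ be the output on $G-u$ with the same adjusted weights, and define $p_u(z)$ from $M_u$ in the same way. Neither depends on $q_u$. If $u$ is unmatched, then $M_u=M$. Without qualification, "matched" refers to $M$.

An edge $\{y,z\}$ *blocks* a matching if each of its ends is unmatched or has a partner worse than the other end.

**Fact 2.1 (No Blocking Edge).** *$M$ is the only matching of $G$ with no blocking edge.*

*Proof.* Of two pairs that share a node, the one with the better other end is probed first. So a matching has no blocking edge exactly when every edge outside it meets an earlier edge inside it. By induction along the probing order, this characterizes $M$. ∎

The *backup* $\mathrm{bk}(b)$ of a matched node $b$ is its best neighbor $z$ with $p(z)<q_b$, if there is one. Every unmatched neighbor satisfies this inequality. By Fact 2.1, $q_{\mathrm{bk}(b)}<p(b)$.

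Backups were introduced by Derakhshan et al. (2026). The next lemma is the alternating path lemma (Chan et al. 2018, Lemma 3.5), expressed through backups as in Derakhshan and Yu (2026). We prove the form that we use.

**Lemma 2.2 (Removing One Node).** *Let $u$ be matched. Define $P(u)=(u_0,u_1,\dots)$ by $u_0=u$, $u_{2i+1}=M(u_{2i})$ and $u_{2i+2}=\mathrm{bk}(u_{2i+1})$, for as long as these nodes exist. Then $P(u)$ is a simple path, $q_{u_{j+2}}<q_{u_j}$ for all $j$, and $M_u=M\oplus P(u)$.*

We call $u_j$ an *odd* or *even* node of $P(u)$ according to the parity of $j$.

*Proof.* The inequalities follow from $q_{\mathrm{bk}(b)}<p(b)$ and $p(\mathrm{bk}(b))<q_b$. Hence the sums $s_j:=q_{u_j}+q_{u_{j+1}}$ strictly decrease, and no edge is repeated. Every visit to a matched node uses its edge of $M$, and an unmatched node can only come last. So the path is simple. For its last node $u_j$, put $s_j:=q_{u_j}$.

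Suppose that an edge $\{y,z\}$ of $G-u$ blocks $M':=M\oplus P(u)$, and define $p'$ from $M'$. This edge is not in $M$, because each edge of $M\setminus M'$ in $G-u$ has an even end whose partner has improved. Since it does not block $M$, we may assume that $p(y)>q_z>p'(y)$.

Only odd nodes become worse off, so $y$ is odd, say $y=u_j$. As $q_z>p'(y)$, the definition of the backup forces $p(z)>q_y$. Since $q_y>p'(z)$, the node $z$ is also odd, say $z=u_k$. Now $q_y+q_z$ lies in both $(s_j,s_{j-1})$ and $(s_k,s_{k-1})$, which are disjoint. This contradiction and Fact 2.1 give $M'=M_u$. ∎

Thus, removing $u$ has the following effects.

- An odd node $z$ has $p_u(z)=q_{\mathrm{bk}(z)}<p(z)$, or $p_u(z)=0$ if it has no backup.
- An even node $z\ne u$ has $p(z)<p_u(z)\le p(u)$.
- A node off the path has $p_u(z)=p(z)$.

**Lemma 2.3 (Inserting One Node).** *Call a neighbor $z$ of $u$ a candidate if $p_u(z)<q_u$. Then $u$ is matched exactly when it has a candidate, and its partner is the best candidate.*

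*Proof.* If $u$ is unmatched, then $M_u=M$, and a candidate would give a blocking edge. If $u$ is matched, then $M(u)$ is an odd node of $P(u)$, and hence a candidate. A candidate $z$ better than $M(u)$ cannot be an odd node. It would therefore satisfy $p(z)\le p_u(z)<q_u$, and $\{u,z\}$ would block $M$. ∎

Define the *marginal value*
$$m_u:=\min\Big\{W_u,\ \min_{z:\{u,z\}\in E}p_u(z)\Big\}.$$
It does not depend on $q_u$, and $u$ is matched exactly when $q_u>m_u$. We call $u$ *perpetual* if $m_u=0$. The effects listed after Lemma 2.2 give the following.

**Fact 2.4 (Adjacent Nodes).** *Let $\{u,v\}\in E$.*

(a) *$m_u\le p_u(v)\le\max\{p(u),p(v)\}$.*

(b) *If $p_u(v)>p(v)$, then $v$ is an even node of $P(u)$, and $q_v<q_u$.*

(c) *If $v$ is unmatched and $m_u>0$, then $v$ is the last node of $P(u)$. In particular, a node with two unmatched neighbors is perpetual.*

The last statement is Lemma 3.6 of Chan et al. (2018).

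**Lemma 2.5 (Resampling).** *Condition on $M$ and on the adjusted weights of the matched nodes. This determines $m_v$ for each unmatched $v$. The adjusted weights of the unmatched nodes are then independent, with $q_v$ uniform on $(0,m_v)$.*

*Proof.* For unmatched $v$ we have $p_v=p$, so $m_v$ is determined. No two unmatched nodes are adjacent. By Fact 2.1, the only constraints on their adjusted weights are therefore $q_v<m_v$. ∎

**Performance Ratio.** Let $r_u:=w_u-q_u$ if $u$ is matched, and $r_u:=0$ otherwise. The weight of the matched nodes is $\sum_u(r_u+p(u))$. Since $w_u=\frac{10}7W_u$,
$$\mathbb E_u[r_u]+m_u=\frac1{W_u}\int_{m_u}^{W_u}(w_u-q)\,dq+m_u=\frac{41}{70}w_u+\frac{(m_u-\frac37W_u)^2}{2W_u}.\tag{1}$$
So $u$ reaches the target ratio if it recovers $m_u$ on average. A perpetual node has a surplus of $\frac9{98}W_u>\frac1{11}W_u$.

## 3 DISTRIBUTING THE WEIGHT OF THE MATCHING

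Each node $v$ has a *private account* $A_v$ and a *joint account* $B_v$. Their initial balances are
$$A_v=r_v+h_v,\qquad B_v=p(v)-h_v,$$
where $h_v$ is a *share* defined below. We then make transfers between the accounts. The shares and the transfers exist only in the analysis.

### 3.1 Choosing the Shares

The share $h_v=m_v$ can be too expensive even when both nodes of an optimal pair are matched. In that case we move the share to outcomes in which $v$ is unmatched.

**Definition 3.1 (Shares).** A node $v\in\mathrm{OPT}$ is *short* if $v$ and $v^*$ are both matched, $q_v<q_{v^*}$, and
$$p(v)+p(v^*)<m_v+m_{v^*}.$$
With all other adjusted weights fixed, let $e_v$ be the Lebesgue measure of the set of $q_v\in(0,W_v)$ for which $v$ is short. For $v\in\mathrm{OPT}$, put
$$h_v:=\begin{cases}m_v+e_v&\text{if $v$ is unmatched,}\\ 0&\text{if $v$ is short,}\\ m_v&\text{otherwise.}\end{cases}$$
For $v\notin\mathrm{OPT}$, put $h_v:=0$.

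Every matched node has $h_v\le m_v$. Over the choice of $q_v$, a node $v\in\mathrm{OPT}$ is unmatched with probability $m_v/W_v$ and short with probability $e_v/W_v$. Hence
$$\mathbb E_v[h_v]=m_v\qquad\text{for }v\in\mathrm{OPT}.\tag{2}$$

To bound $e_v$, define
$$\tau_v:=\min\{p_v(z):\{v,z\}\in E,\ q_z>p_v(z)\},$$
where the minimum of the empty set is $\infty$. Clearly $m_v\le\tau_v$. If $v$ is unmatched and $z$ is a neighbor of $v$, then $q_z\le p(z)$ or $\tau_v\le p(z)$, and so
$$\min\{q_z,\tau_v\}\le d(z).\tag{3}$$

**Lemma 3.2 (The Moved Share is Affordable).** *Let $v\in\mathrm{OPT}$ and $u=v^*$.*

(a) *$m_v+e_v\le\min\{p_v(u),\tau_v\}$.*

(b) *If $u$ has a neighbor in $G-v$ that is unmatched in $M_v$, then $e_v=0$.*

*Proof.* Consider a value of $q_v$ for which $v$ is short. Since $q_v<q_u$, Fact 2.4 gives $p(u)\ge p_v(u)\ge m_v$. Therefore $p(v)<m_u\le p_u(v)$, and $v$ is an even node of $P(u)$. It follows that $p(u)\ge p_u(v)\ge m_u$, and therefore also $p(v)<m_v$.

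We apply Lemma 2.3 to $v$. If $q_v>p_v(u)$, then $p(v)\ge q_u>m_u$, a contradiction. If $q_v>\tau_v$, then the node $z$ attaining $\tau_v$ is a candidate. This gives $p(v)\ge q_z>\tau_v\ge m_v$, again a contradiction. So every value of $q_v$ for which $v$ is short lies between $m_v$ and $\min\{p_v(u),\tau_v\}$. The latter is at least $m_v$, which proves (a).

For (b), suppose again that $v$ is short. Then $P(v)$ is a final segment of $P(u)$. Hence a node outside $\{u,v\}$ is unmatched in $M_v$ exactly when it is unmatched in $M_u$. The hypothesis of (b) then gives $m_u=0$, contradicting $p(v)<m_u$. ∎

### 3.2 Building the Chain of an Unmatched Node

**Definition 3.3 (Successor).** Let $v$ be unmatched and $y$ be matched. A *$v$-successor* of $y$ is an odd node $b$ of $P(y)$ that is adjacent to $v$ and has $p_y(b)<m_v$.

**Lemma 3.4 (Properties of Successors).** *Let $v$ be unmatched and $y$ be matched.*

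(a) *The node $y$ has at most one $v$-successor $b$. All even nodes preceding $b$ on $P(y)$ have adjusted weight at least $p(b)\ge m_v$. Moreover, $q_b\le p(y)$ and $p(b)\le q_y$, and both inequalities are strict unless $b=M(y)$.*

(b) *If $y$ is adjacent to $v$ and $m_y>0$, then $v$ is the only unmatched neighbor of $y$, and $y$ has a $v$-successor $b$ with $\mathrm{bk}(b)=v$.*

(c) *Suppose that the adjusted weights of some unmatched nodes are changed from values below $m_v$ to other values below $m_v$, and that $M$ stays the same. Then the existence of the $v$-successor of $y$, its identity, and the part of $P(y)$ leading to it are unchanged.*

*Proof.* (a) Every neighbor $z$ of $v$ has $p(z)\ge m_v$. An odd node $z$ after $b$ has $p(z)\le p_y(b)<m_v$, so it is not adjacent to $v$. This gives uniqueness. The inequalities follow from the monotonicity in Lemma 2.2.

(b) By Fact 2.4(c), $v$ is the only unmatched neighbor of $y$ and is the last node of $P(y)$. The node $b$ preceding it has $p_y(b)=q_v<m_v$.

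(c) Suppose that the successor $b$ exists. By (a), the backup of each earlier odd node is a matched node of adjusted weight at least $m_v$, so it remains the backup. The backup of $b$ remains below $m_v$. Hence $b$ is still the successor and is reached by the same path. Since the change is reversible, non-existence is preserved as well. ∎

**Definition 3.5 (Chain).** Let $v\in\mathrm{OPT}$ be unmatched. Its *chain* starts at $y_0:=v^*$. Given $y_i$, we let $y_{i+1}$ be the $v$-successor of $y_i$, provided that

- $v$ is the only unmatched neighbor of $y_i$;
- the successor exists; and
- the successor is not $y_{i-1}$ (when $i\ge1$).

Otherwise the chain ends. Each pair $(y_i,y_{i+1})$ is a *link* of $v$. A chain ending at $y_k$ is *closed* if $k\ge1$ and the $v$-successor of $y_k$ is $y_{k-1}$.

The changes described in Lemma 3.4(c) preserve the chain of $v$, and whether it is closed.

**Lemma 3.6 (How a Chain Ends).** *The chain of $v$ consists of distinct matched neighbors $y_0,\dots,y_k$ of $v$, with $d(y_0)\ge\dots\ge d(y_k)$. If it is not closed, then $y_k$ is perpetual. If it is closed, then $y_k=M(y_{k-1})$, and both $m_{y_{k-1}}$ and $m_{y_k}$ are at most $q_v$.*

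*Proof.* By Lemma 3.4(a), passing from $y$ to its successor does not increase $d(y)$. It strictly decreases $q_y+p(y)$ unless the successor is $M(y)$, in which case this sum is unchanged. So a node can recur only by going back and forth along one edge of $M$. The definition excludes this, and hence the nodes are distinct. The same argument shows that a closed chain has $y_k=M(y_{k-1})$.

If $m_{y_k}>0$, then by Lemma 3.4(b) the chain can have ended only because it is closed. In that case $\mathrm{bk}(y_{k-1})=v$, so $m_{y_k}\le p_{y_k}(y_{k-1})=q_v$. In a closed chain, $y_{k-1}$ and $y_k$ are each other's successors, so the bound on $m_{y_{k-1}}$ follows by symmetry. ∎

For a matched node $b$, let $U(b)$ be its set of unmatched neighbors. Let $\beta(b)$ be the largest adjusted weight of a *matched* neighbor $z$ with $p(z)<q_b$, or $0$ if there is none. We call $b$ *active* if some $v\in U(b)$, other than $b^*$ (if $b^*$ exists), has $m_v>\beta(b)$.

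Whether $b$ is active is determined by $M$ and the adjusted weights of the matched nodes. If $(y,b)$ is a link of $v$, then $b$ is active, because $\beta(b)\le q_{\mathrm{bk}(b)}<m_v$ and $b\ne v^*$.

### 3.3 Defining the Transfers

Set
$$\mu:=\tfrac7{11},\qquad\kappa:=\tfrac2{11},\qquad\text{so that }1-\mu=2\kappa .$$
Let $(y,b)$ be a link of $v$ such that $\mathrm{bk}(b)$ is unmatched. The *amount* of this link is
$$\ell:=\min\{\alpha,\,q_b,\,\tau_v\},\qquad\text{where }\alpha:=\min\{p_y(z):\{y,z\}\in E,\ z\ne v\}.\tag{4}$$
By (3), $\ell\le d(b)$. There are four kinds of transfers.

1. **Compensation.** For such a link with $\mathrm{bk}(b)=v$, move $\ell$ from $B_b$ to $B_y$.
2. **Fee.** For such a link with $\mathrm{bk}(b)\ne v$, move $\mu\ell$ from $A_y$ to $B_b$.
3. **Levy.** If $b\in\mathrm{OPT}$ is active and $b^*$ is unmatched, move $\kappa q_b$ from $A_b$ to $B_b$.
4. **Rebate.** A matched node $v\in\mathrm{OPT}$ is a *donor* if neither $v$ nor $y:=M(v)$ has a backup. From $B_v$ to $A_y$, move $q_y$ if $y=v^*$, and $\min\{q_y,p(v^*)\}$ otherwise.

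Consider any link $(y,b)$ of $v$. If $\mathrm{bk}(b)=v$, then $p_y(v)=q_b$, and $m_y=\min\{\alpha,q_b\}$ because $m_y<q_y<W_y$. Otherwise $m_y=0$, by Lemma 3.4(b). In both cases,
$$\text{the compensation on the link }(y,b)\text{ of }v\text{ equals }\min\{m_y,\tau_v\}.\tag{5}$$

From now on, $A_v$ and $B_v$ denote the final balances. Their sum over all nodes is the weight of the matched nodes.

## 4 BOUNDING THE ACCOUNTS

### 4.1 Private Accounts

**Lemma 4.1.** *We have $\mathbb E[A_y]\ge\frac{41}{70}w_y$ for $y\in\mathrm{OPT}$, and $\mathbb E[A_y]\ge0$ for $y\notin\mathrm{OPT}$.*

*Proof.* Fix all adjusted weights except $q_y$, and write $W=W_y$. The only outflows from $A_y$ are fees and levies.

When $y$ pays a levy, it has at least two unmatched neighbors. When it pays a fee, it has exactly one unmatched neighbor $v$, and $P(y)$ ends at an unmatched node other than $v$. In both cases $m_y=0$, by Fact 2.4(c). Also, $y$ makes at most one payment for each value of $q_y$, since it occurs at most once on the chain of $v$.

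If $m_y>0$, then $y$ never pays, and the claim follows from (1) and (2). Assume that $m_y=0$. By (1), it suffices to show that the expected payments minus rebates are at most $W/11$. If no value of $q_y$ leads to a fee, this quantity is at most $\kappa W/2=W/11$.

Suppose that some value of $q_y$ leads to a fee, on a link of $v$. For that value, $P(y)$ ends at an unmatched node other than $v$. Therefore $v$ is the only neighbor of $y$ that is unmatched in $M_y$. In particular, neither $v$ nor the number $\alpha$ in (4) depends on $q_y$. Put
$$\theta:=\alpha\ \text{ if }y=v^*,\qquad\theta:=\min\{\alpha,p_y(v^*)\}\ \text{ otherwise.}$$

*Every fee is at most $\mu\theta$.* Consider a fee on a link $(y,b)$. We have $\ell\le\alpha$, so it remains to show that $\ell\le p_y(v^*)$ when $y\ne v^*$.

- If $v^*$ is not an odd node of $P(y)$, then $p_y(v^*)\ge p(v^*)\ge d(v^*)\ge d(b)\ge\ell$, by Lemma 3.6.
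- If $v^*$ is an odd node, then it precedes $b$, because $b$ is the last odd node and $b\ne v^*$. Hence $p_y(v^*)\ge p(b)\ge\ell$.

*For $q_y<\theta$, the node $y$ pays nothing and receives a rebate of $q_y$.* Every neighbor $z\ne v$ of $y$ has $p_y(z)\ge\alpha>q_y$. Every neighbor $z\ne y$ of $v$ has $p_y(z)>q_v$, because $v$ is unmatched in $M_y$. By Fact 2.1, $M$ consists of $M_y$ and the edge $\{y,v\}$. Neither end of this edge has a backup. So $y$ has no unmatched neighbor, and $v$ is a donor. The rebate equals $q_y$ by the choice of $\theta$.

Since a fee does occur for some $q_y$, we have $s:=\theta/W\le1$. The expected payments minus rebates are at most
$$W\Big(\int_s^1\max\{\mu s,\kappa t\}\,dt-\frac{s^2}2\Big).$$
For $s\le\kappa/\mu=2/7$, the expression in parentheses equals
$$\frac\kappa2+\Big(\frac{\mu^2}{2\kappa}-\mu-\frac12\Big)s^2=\frac1{11}-\frac{s^2}{44}.$$
For $s\ge2/7$, it equals
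$$\mu s(1-s)-\frac{s^2}2=\frac{14s-25s^2}{22}\le\frac{49}{550}<\frac1{11}.\qquad∎$$

### 4.2 Joint Accounts

**Lemma 4.2.** *We have $\sum_{v\in V}\mathbb E[B_v]\ge0$.*

The balance of an active node can be negative, so we first average it. For an active node $b$, let $\widehat{\mathbb E}_b$ denote expectation conditional on $M$ and on the adjusted weights of all nodes outside $U(b)$. By Lemma 2.5, the remaining variables $q_v$, for $v\in U(b)$, are independent and uniform on $(0,m_v)$.

Put $\widehat B_b:=\widehat{\mathbb E}_b[B_b]$ if $b$ is active, and $\widehat B_b:=B_b$ otherwise. The conditioning determines whether $b$ is active, so $\mathbb E[\widehat B_b]=\mathbb E[B_b]$.

**Lemma 4.3 (Fees Offset Compensation).** *Let $b$ be active, and let $\Delta$ be the compensation that $b$ pays minus the fees that it receives.*

(a) *$\widehat{\mathbb E}_b[\Delta]\le p(b)-\beta(b)$.*

(b) *If $b\in\mathrm{OPT}$ and $b^*$ is unmatched, then $\widehat{\mathbb E}_b[\Delta]\le p(b)-m_{b^*}+\kappa q_b$.*

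*Proof.* Let $T:=\max_{v\in U(b)}q_v$, and fix $v\in U(b)$. A link $(y,b)$ of $v$ carries a transfer only if $\beta(b)<T<m_v$. We claim that on this event its amount depends only on $T$, and not on which node attains $T$.

On this event, all resampled values are below $m_v$. By Lemma 3.4(c), the existence of the link, the node $y$, and the part of $P(y)$ leading to $b$ are fixed. After $b$, the path ends at the node attaining $T$. All neighbors $z\ne v$ of $y$ are matched. So $p_y(z)$ is fixed for each of them, except that $p_y(b)=T$ if $b$ is among them. Since $q_b$ and $\tau_v$ are also fixed, the claim follows from (4).

Write $\ell_v(T)$ for the amount. Put $\ell_v(t):=0$ if there is no such link or if $t\notin(\beta(b),m_v)$. Then $0\le\ell_v\le d(b)$. The contribution of $v$ to $\Delta$ is $\ell_v(T)$ if $v$ attains $T$, and $-\mu\ell_v(T)$ otherwise.

Let
$$k(t):=|\{v\in U(b):m_v>t\}|,\qquad F(t):=\prod_{v\in U(b)}\min\{1,t/m_v\},\qquad\bar m:=\max_{v\in U(b)}m_v .$$
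Note that $\bar m\le p(b)$. Each of the $k(t)$ nodes with $m_v>t$ attains $T=t$ with the same density $F(t)/t$. Hence
$$\widehat{\mathbb E}_b[\Delta]=\int_0^{\bar m}\Big(\sum_{v\in U(b)}\ell_v(t)\Big)\big(1-\mu(k(t)-1)\big)\frac{F(t)}t\,dt.\tag{6}$$

The sum has at most $k(t)$ non-zero terms. Since $\mu>1/2$, the middle factor is below $1/2$ for $k(t)=2$ and negative for $k(t)\ge3$. Also, $F(t)/t\le1/\bar m$. So the integrand is at most $d(b)/\bar m$. For any $t_0\le\bar m$, the range $t>t_0$ therefore contributes at most
$$d(b)\Big(1-\frac{t_0}{\bar m}\Big)\le p(b)-t_0.\tag{7}$$
Taking $t_0=\beta(b)$ proves (a).

For (b), note that $\ell_{b^*}=0$, because $b$ is the first node of the chain of $b^*$ and does not recur. So for $t<m_{b^*}$, the sum in (6) has at most $k(t)-1$ non-zero terms. The integrand can then be positive only if $k(t)=2$, when it is at most
$$(1-\mu)\,d(b)\,\frac{F(t)}t=\kappa\,d(b)\,F'(t).$$
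Thus the range $t<m_{b^*}$ contributes at most $\kappa\,d(b)\le\kappa q_b$. Apply (7) with $t_0=m_{b^*}$ to the rest. ∎

**Lemma 4.4 (Active Nodes are Solvent).** *Let $b$ be active.*

(a) *$\widehat B_b\ge p(b)-d(b)\ge0$.*

(b) *If $b\in\mathrm{OPT}$, then $\widehat B_b\ge m_{b^*}-p(b^*)$.*

*Proof.* (a) The node $b$ has an unmatched neighbor, so it is not a donor. Fact 2.4(a), applied to that neighbor, gives $m_b\le p(b)$. Hence $h_b\le m_b\le d(b)$. Compensation is paid by $b$ on at most one link, which belongs to $\mathrm{bk}(b)$.

Let $c\le d(b)$ be the compensation that $b$ pays, and let $c'$ be the compensation that it receives. It suffices to show that $\widehat{\mathbb E}_b[m_b+c-c']\le d(b)$.

If $|U(b)|\ge2$, then $m_b=0$, and we are done. Suppose that $U(b)=\{v\}$. Then $v\ne b^*$, and the chain of $v$, if it has one, does not depend on $q_v$. If $b$ is not on such a chain, then $c=0$. Otherwise there are three cases.

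*Case 1: $b$ is not the last node.* By (5), $c\le\tau_v$ and $c'=\min\{m_b,\tau_v\}$. So $m_b+c-c'\le\max\{c,m_b\}\le d(b)$.

*Case 2: $b$ is the last node, and the chain is not closed.* Then $m_b=0$, by Lemma 3.6.

*Case 3: $b$ is the last node, and the chain is closed.* By Lemma 3.6 and (5), $m_b+c\le2q_v$, and $\widehat{\mathbb E}_b[2q_v]=m_v$. Since $v$ is adjacent to both $b$ and $M(b)$, we have $m_v\le\min\{p(b),q_b\}=d(b)$.

(b) We distinguish cases according to the status of $b^*$.

*Case 1: $b^*$ is unmatched.* Then $|U(b)|\ge2$, so $h_b=0$. The account $B_b$ receives the levy. By Lemma 4.3(b),
$$\widehat B_b\ge p(b)+\kappa q_b-\widehat{\mathbb E}_b[\Delta]\ge m_{b^*}.$$

*Case 2: $p(b^*)\ge q_b$.* Then $d(b)\le\min\{p(b),p(b^*)\}$. By (a) and Fact 2.4(a),
$$\widehat B_b\ge\max\{p(b),p(b^*)\}-p(b^*)\ge m_{b^*}-p(b^*).$$

*Case 3: $b^*$ is matched and $p(b^*)<q_b$.* Then $m_{b^*}<q_{b^*}\le\beta(b)$. We claim that $m_b\le p(b^*)$ for every outcome of the resampling.

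Suppose that $m_b>0$, and take $v\in U(b)$ with $m_v>\beta(b)$. By Lemma 3.4, $P(b)$ ends at $v$, and its other even nodes have adjusted weight at least $m_v>q_{b^*}$. So $b^*$ is not an even node of $P(b)$, and Fact 2.4 gives the claim. Lemma 4.3(a) now yields
$$\widehat B_b\ge p(b)-p(b^*)-\big(p(b)-\beta(b)\big)\ge m_{b^*}-p(b^*).\qquad∎$$

**Proof of Lemma 4.2.** We show that $\sum_v\widehat B_v\ge0$ in every outcome. Call a node *special* if it is active or a donor.

A donor $v$ has no unmatched neighbor, so it lies on no chain. It is perpetual, because $M(v)$ has no backup and is therefore unmatched in $M_v$. Hence $B_v$ equals $p(v)$ minus the rebate, which is non-negative. If $v^*$ is not a donor, then $v^*\ne M(v)$, and
$$B_v=p(v)-\min\{p(v),p(v^*)\}\ge m_{v^*}-p(v^*)$$
by Fact 2.4(a). Together with Lemma 4.4, this shows that every special node $z$ satisfies
$$\widehat B_z\ge0,\qquad\text{and}\qquad\widehat B_z\ge m_{z^*}-p(z^*)\ \text{ if $z^*$ exists and is not special.}\tag{8}$$

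No transfer leaves the joint account of a node $z$ that is not special, so such a node has $\widehat B_z\ge p(z)-h_z$. In particular, every node outside OPT has $\widehat B_z\ge0$. It remains to show that $\widehat B_u+\widehat B_v\ge0$ for each edge $\{u,v\}$ of OPT. At least one of its ends is matched.

*Case 1: both are matched, and at least one is special.* The claim follows from (8), since a matched node $z$ that is not special has $\widehat B_z\ge p(z)-m_z$.

*Case 2: both are matched, and neither is special.* We need $h_u+h_v\le p(u)+p(v)$. If neither node is short, this holds by definition. If $v$ is short, then $h_v=0$, and $h_u=m_u\le\max\{p(u),p(v)\}$. The case that $u$ is short is symmetric.

*Case 3: $v$ is unmatched, and $u$ is active.* Then $u$ has another unmatched neighbor, so $e_v=0$ by Lemma 3.2(b). Thus $\widehat B_v=-m_v$, while $\widehat B_u\ge m_v$ by (8).

*Case 4: $v$ is unmatched, and $u$ is not active.* The node $u$ has a backup, so it is not special. If $m_u>0$, then the chain of $v$ has a first link, by Lemma 3.4(b). By (5), $B_u$ therefore receives $\min\{m_u,\tau_v\}$, which is trivially true if $m_u=0$ as well. Lemma 3.2(a) gives
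$$\widehat B_u+\widehat B_v\ge p(u)-m_u+\min\{m_u,\tau_v\}-\min\{p(u),\tau_v\}.$$
The function $x\mapsto x-\min\{x,\tau_v\}$ is non-decreasing, and $m_u\le p(u)$ by Fact 2.4(a). So the right-hand side is non-negative. ∎

### 4.3 Using the Accounts to Bound the Performance Ratio

**Proof of Theorem 1.1.** The transfers preserve the total balance. By Lemmas 4.1 and 4.2, the expected weight of the matched nodes is
$$\sum_{v\in V}\mathbb E[A_v]+\sum_{v\in V}\mathbb E[B_v]\ge\frac{41}{70}\sum_{v\in\mathrm{OPT}}w_v.\qquad∎$$

## 5 A HARD INSTANCE FOR THE LINEAR ADJUSTMENT FUNCTION

We put harmonic weights on the upper triangular graph of Karp et al. (1990). Liang et al. (2022) used other weighted constructions based on this graph to constrain adjustment functions in online bipartite matching.

**Proof of Theorem 1.2.** Fix $s\in(0,\sqrt2-1)$, so that $1-s^2>2s$. Choose $\rho>1$ close enough to $1$ that
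$$\lambda:=\frac{1-s^2\rho^2}{2s\rho}>1.$$
Choose integers $K>K_0$ with $\rho^{K_0}>1/s$. Let $n_k:=\lceil n\rho^k\rceil$ for $0\le k\le K$. Asymptotic notation refers to $n\to\infty$.

For each index $i$ with $n_0\le i<n_K$, the graph has a node $a_i$ of weight $1/i$ and a node $c_i$ of weight $0$. We join $a_i$ to $c_j$ whenever $i\ge j$, so there is a perfect matching. The nodes are labelled so that ties among the $c_j$ favor smaller indices. *Block $k$* consists of the indices $i$ with $n_k\le i<n_{k+1}$. Each block has total weight $\ln\rho+o(1)$.

Up to a common factor, $a_i$ has adjusted weight $x_i=\xi_i/i$, where the $\xi_i$ are independent and uniform on $[0,1]$. Fact 2.1 holds for any strict order of the nodes. It shows that the output is obtained by letting the $c_j$, in increasing order of $j$, each take the best available neighbor.

For $k<K-K_0$ and large $n$, we have $n_k/s<n_K$. Define
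$$S_k:=\Big\{i:\ n_{k+1}\le i\le\frac{n_k}s,\quad\frac s{n_{k+1}}\le x_i<\frac s{n_k}\Big\}.$$
Each index $i$ in this range belongs to $S_k$ independently, with probability $is(1/n_k-1/n_{k+1})$. Summing over $i$ gives
$$\mathbb E|S_k|=(\lambda+o(1))(n_{k+1}-n_k).$$
By Chebyshev's inequality, with probability $1-o(1)$ we have $|S_k|\ge n_{k+1}-n_k$ for all $k<K-K_0$. Assume that this event holds.

We show by induction on $k<K-K_0$ that every $c_j$ in block $k$ takes a node with $x_i\ge s/n_{k+1}$. Earlier blocks take only nodes with $x_i\ge s/n_k$. So the nodes indexed by $S_k$ are all available when block $k$ starts. They are adjacent to every $c_j$ in the block, and there are enough of them. This completes the induction.

A node $a_i$ in block $k<K-K_0$ has neighbors only in blocks $0,\dots,k$. It is therefore matched only if $\xi_i\ge s\,n_k/n_{k+1}=s/\rho+o(1)$. Counting the last $K_0$ blocks in full, the ratio on this graph is at most
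$$1-\frac s\rho+\frac{K_0}K+o(1).$$
Letting $n\to\infty$, $K\to\infty$, $\rho\to1$ and $s\to\sqrt2-1$, in this order, gives $2-\sqrt2$. ∎

## REFERENCES

Gagan Aggarwal, Gagan Goel, Chinmay Karande, and Aranyak Mehta. 2011. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *Proceedings of SODA*. 1253–1264.

Jonathan Aronson, Martin Dyer, Alan Frieze, and Stephen Suen. 1995. Randomized greedy matching. II. *Random Struct. Algor.* 6, 1, 55–73.

T.-H. Hubert Chan, Fei Chen, and Xiaowei Wu. 2018. Analyzing node-weighted oblivious matching problem via continuous LP with jump discontinuity. *ACM Trans. Algorithms* 14, 2, Article 12.

T.-H. Hubert Chan, Fei Chen, Xiaowei Wu, and Zhichao Zhao. 2014. Ranking on arbitrary graphs: Rematch via continuous LP with monotone and boundary condition constraints. In *Proceedings of SODA*. 1112–1122.

Mahsa Derakhshan, Mohammad Roghani, Mohammad Saneian, and Tao Yu. 2026. Improved approximation for Ranking on general graphs. In *Proceedings of SODA*. arXiv:2511.06504.

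Mahsa Derakhshan and Tao Yu. 2026. A unified framework for analysis of randomized greedy matching algorithms. arXiv:2604.00331.

Nikhil R. Devanur, Kamal Jain, and Robert D. Kleinberg. 2013. Randomized primal-dual analysis of RANKING for online bipartite matching. In *Proceedings of SODA*. 101–107.

Zhiyi Huang, Ning Kang, Zhihao Gavin Tang, Xiaowei Wu, Yuhao Zhang, and Xue Zhu. 2020. Fully online matching. *J. ACM* 67, 3.

Zhiyi Huang, Enze Sun, Xiaowei Wu, and Jiahao Zhao. 2025. Edge-weighted matching in the dark. In *Proceedings of FOCS*. arXiv:2507.19366.

Richard M. Karp, Umesh V. Vazirani, and Vijay V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. In *Proceedings of STOC*. 352–358.

Jingxun Liang, Zhihao Gavin Tang, Yixuan Even Xu, Yuhao Zhang, and Renfei Zhou. 2022. On the perturbation function of Ranking and Balance for weighted online bipartite matching. arXiv:2210.10370.

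Bo Peng and Zhihao Gavin Tang. 2026. Harmonic Ranking for edge-weighted oblivious matching. arXiv:2608.12176.

Zhihao Gavin Tang, Xiaowei Wu, and Yuhao Zhang. 2020. Towards a better understanding of randomized greedy matching. In *Proceedings of STOC*. arXiv:1907.05135.
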